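\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}

\newcommand{\E}{\mathrm{E}}
\renewcommand{\Pr}{\mathrm{Pr}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PP}{\mathcal{P}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}

\begin{document}

\title[Welfare Analysis Beyond the $n^{-1/4}$ Rate]{Welfare Analysis in Dynamic Models Beyond the $n^{-1/4}$ Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how accurate a first stage must be for inference on welfare and utility parameters in stationary dynamic discrete choice models. The state has a controlled part with a known law of motion and an exogenous part with unrestricted dimension and dynamics. We construct a linear estimator whose bias is cubic in the error of the estimated choice probabilities. It requires neither finite dependence nor an estimate of the value function or the transition law. Root-$n$ inference is valid for any first stage that converges faster than $n^{-1/6}$ in $L_3$, in place of the $n^{-1/4}$ rate of debiased machine learning. With $n$ agents, $T$ transitions, discount factor $\beta$, and first-stage error $\epsilon$, the minimax risk for average welfare in logit models has exact order $n^{-1/2}+\epsilon^3+\beta^T$. When choice probabilities have smoothness $\sigma$ in $d$ continuous states, root-$n$ inference is possible if $\sigma>d/6$ and in general impossible if $\sigma<d/6$, so the classical threshold $d/4$ does not apply. The improvement comes from optimizing behavior: an agent's choice and the subsequent path of payoffs are conditionally independent measurements of the same value difference.
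\end{abstract}

\maketitle

\section{Introduction}

Welfare in a dynamic discrete choice model is an average of the value function, and the value function depends on everything that agents use to forecast their payoffs. A researcher would therefore like to include many state variables and to leave their dynamics unspecified. \citet{CNS}, henceforth CNS, develop inference on welfare metrics in this setting. For average welfare, their dynamic dual representation eliminates the value function and leaves only the utility parameters and the conditional choice probabilities (CCPs). Metrics with time-varying weights call for estimates of the value function and its dual. So do the utility parameters, unless the model has a property such as a renewal action.

In each case the remainder is quadratic in the first-stage errors, which leads to the familiar requirement of convergence faster than $n^{-1/4}$. In unrestricted models this requirement cannot be weakened without structural knowledge of the nuisance functions \citep{BKW,JS}. This paper asks what is required in a model of optimizing agents. We answer the question for models in which choices move part of the state in a known way, while the rest of the state is exogenous and follows an arbitrary unknown Markov process. Machine replacement, single-agent entry and exit, and the teacher attendance model studied by CNS have this form.

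The first contribution is a set of moment functions for utility parameters and welfare metrics whose bias is \emph{cubic} in the CCP error (Theorem \ref{thm:cubic}). They allow any finite number of actions and a general smooth shock distribution. They are linear in the parameters. For the utility parameters and for welfare metrics with known weights, the CCP is their only nuisance function. Root-$n$ inference then holds for any CCP estimator that converges faster than $n^{-1/6}$ (Theorem \ref{thm:inference}).

The construction rests on the fact that a difference between choice-specific values is measured twice. It determines the probability of today's choice, and it is the conditional mean of a difference between discounted payoffs. We compute the second measurement by replaying the agent's problem along the exogenous path that she went on to face. Her current taste shock does not affect that path, so the two measurements are conditionally independent. The product of their residuals estimates the \emph{squared} first-stage error at a single state, without a second observation at or near that state.

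The second contribution is to show that the cube is the limit. The minimax risk for average welfare, given a first stage with error $\epsilon$, is of order
\[
n^{-1/2}+\epsilon^3+\beta^T
\]
(Theorem \ref{thm:minimax}). Thus neither the rate $n^{-1/6}$ nor the logarithmic panel length that we use can be improved over the class of models considered.

The third contribution concerns smoothness. Suppose the CCP has H\"older smoothness $\sigma$ in $d$ continuous states. Root-$n$ estimation of comparable functionals in unrestricted models requires $\sigma\ge d/4$ \citep{BR,BM,RTLV}. We show that the threshold here is $d/6$ (Theorems \ref{thm:smooth} and \ref{thm:smoothlower}). The estimator that attains it uses no smoothness of the transition law, the state density, or the value function.

\subsection{Literature Review}

CCP estimation begins with \citet{HM}, and forward simulation with \citet{HMSS}. \citet{AM} show that the value of a policy has zero derivative at the optimal CCP. Debiased estimators for rich state spaces are given by \citet{CEINR}, CNS, \citet{AE}, and \citet{LBK}. These papers allow unknown transitions that depend on the action, and they need only short panels. Their remainders are quadratic. We restrict the transitions and use a longer panel, and Section \ref{sec:lower} shows that neither requirement can be dropped.

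Realized outcomes have long been used in place of agents' expectations; see \citet{AhnManski}, \citet{DM}, and \citet{KSS}. Evaluating a policy along recorded exogenous paths is also a known device in reinforcement learning \citep{Sinclair}. The regret formula \eqref{eq:regret} below is a version of the performance difference identity of \citet{KL}. Multiplying independent measurements to recover a second moment is standard with errors in variables \citep{HNIP}. Our contribution is to pair the replayed return with the observed choice, and to show that this removes the entire quadratic bias of the dynamic problem.

The paper also belongs to the literature on higher-order debiasing. \citet{MSZ} define higher-order orthogonality and attain it in a partially linear model with non-Gaussian treatment noise. \citet{BJW} study likelihood models, and \citet{BJNW} use independent copies of the data that share a finite-dimensional nuisance parameter. \citet{ET} study the cost of such orthogonality in variance. The higher-order influence functions of \citet{RLTV} borrow information across observations through a function space, as do the estimators of \citet{CS}, who treat the Hotz--Miller inversion among their examples. A quadratic bias remains for the part of the error outside that space. The moment functions given here use one agent at a time and involve no such space. Our lower bounds use mixtures of hypotheses, as in \citet{BM} and \citet{RTLV}, and Theorem \ref{thm:minimax} adopts the structure-agnostic formulation of \citet{BKW}.

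Section \ref{sec:setup} describes the model and the welfare metrics. Section \ref{sec:moments} constructs the moment functions. Section \ref{sec:estimation} gives the estimators and their large sample properties. Section \ref{sec:lower} gives the lower bounds, and Section \ref{sec:conclusion} collects the conclusions. Appendices \ref{app:cubic}--\ref{app:lower} contain the proofs.

\section{Setup}\label{sec:setup}

At each date $t=0,1,\dots$ an agent observes a state $X_t=(S_t,Z_t)$ in a standard Borel space and chooses an action $J_t\in\{0,\dots,A\}$. The discount factor $\beta\in(0,1)$ is known. Let $\F_t$ be generated by $(X_0,J_0,\dots,J_{t-1},X_t)$, and write $X=X_0$. Throughout, $\bar C$ is a fixed, known bound.

\begin{assumption}[Transitions]\label{ass:trans}
Given $(\F_t,J_t)$, the exogenous state $Z_{t+1}$ has law $Q(\cdot\mid Z_t)$, where $Q$ is unknown. Given $(\F_t,J_t,Z_{t+1})$, the controlled state $S_{t+1}$ has a known law $\kappa(\cdot\mid X_t,J_t,Z_{t+1})$. The process $(X_t)$ is strictly stationary.
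\end{assumption}

We impose no condition on the dimension, smoothness, or mixing of $Z_t$. Either part of the state may contain time-invariant characteristics.

\begin{example}[Models covered]
In the model of \citet{Rust}, $S_t$ is mileage since the last replacement, and $Z_t$ contains the latest mileage increment and any exogenous predictors of future use. In an entry model, $S_t$ is last period's action and $Z_t$ describes market conditions. In the CNS version of \citet{DHR}, $S_t$ records days worked and a window of past attendance.
\end{example}

\begin{assumption}[Preferences]\label{ass:pref}
Action $j$ yields utility $u_{\theta_0}(X_t,j)+\nu_t(j)$, where
\[
u_\theta(x,j)=\bar u(x,j)+D(x,j)'\theta,
\]
the functions $\bar u$ and $D$ are known, and $|\bar u|,|D|,|\theta_0|\le\bar C$. The shock vectors $\nu_t$ are drawn independently each period from a known integrable law, and affect future states only through choices. The surplus function
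\[
G(v)=\E\max\{\nu(0),\,v_1+\nu(1),\dots,v_A+\nu(A)\}
\]
is such that $\nabla G$ is a $C^\infty$ diffeomorphism from $\mathbb R^A$ onto $\{p\in(0,1)^A:\sum_jp_j<1\}$. The agent knows $Q$ and maximizes expected discounted utility.
\end{assumption}

Logit and probit shocks satisfy this assumption. For a bounded function $f$, let
\[
P_jf(x)=\E[f(X_{t+1})\mid X_t=x,J_t=j],\qquad \dot Pf=(P_jf-P_0f)_{j=1}^A .
\]
Write $u=u_{\theta_0}$. The value function $V_0$ and the vector of value differences $v_0$ solve
\begin{equation}\label{eq:bellman}
V_0=u(\cdot,0)+\beta P_0V_0+G(v_0),\qquad v_0=\big(u(\cdot,j)-u(\cdot,0)\big)_{j=1}^A+\beta\dot PV_0 .
\end{equation}
The true CCP is $p_0=\nabla G(v_0)$. For any CCP $p(x)=(p(j\mid x))_{j=1}^A$ we set $p(0\mid x)=1-\sum_{j\ge1}p(j\mid x)$.

Because $V_0$ is bounded, $p_0(j\mid x)\ge2\underline p$ for all $j$ and $x$, where $\underline p>0$ depends only on $(\beta,\bar C,G)$. Let $\PP$ be the set of measurable CCPs with all $A+1$ probabilities at least $\underline p$. We write $\|f\|_r=(\E|f(X)|^r)^{1/r}$ and $\|f\|_\infty=\sup_x|f(x)|$.

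The welfare metrics we consider take the form
\[
\delta_0=\E[m(X,V_0)],\qquad m(x,V)=\int V(s',z)\,\mu(ds'\mid x),\quad x=(s,z),
\]
where $\mu$ is a known signed kernel.

\begin{assumption}[Welfare metric]\label{ass:metric}
The total variation of $\mu(\cdot\mid x)$ is at most $\bar C$, and $\E\int f(s',Z_0)\,|\mu|(ds'\mid X_0)\le\bar C\,\E f(X)$ for all $f\ge0$.
\end{assumption}

By the Radon--Nikodym theorem there is a weight $w_0$ with $|w_0|\le\bar C$ and $\E[m(X,V)]=\E[w_0(X)V(X)]$ for all bounded $V$. The next two examples are from CNS.

\begin{example}[Average welfare and related averages]
For a known bounded $w_0$, let $\mu(\cdot\mid x)$ put mass $w_0(x)$ on $s$. Average welfare has $w_0=1$. Group averages and effects of reweighting the population are obtained in the same way.
\end{example}

\begin{example}[Direct and indirect effects]
Let $S=(S^\circ,K)$, where $K\in\{0,1\}$ is a permanent treatment with known assignment probability that may enter $u$ and $\kappa$. Let $\mu(\cdot\mid x)$ put mass $1\{k=0\}/\Pr(K=0)$ on $(s^\circ,1)$. Then $\delta_0$ averages the treated value function over the control states. Together with the two group averages, it gives the Oaxaca--Blinder decomposition of CNS. Assumption \ref{ass:metric} bounds the ratio of the control to the treated state density, and $w_0$ must be estimated.
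\end{example}

To identify $\theta_0$, let $\Xi(x)$ be the $A\times\dim\theta$ matrix whose $j$th row is
\[
\E\Big[\sum_{t\ge0}\beta^tD(X_t,J_t)'\,\Big|\,X_0=x,J_0=j\Big]-\E\Big[\sum_{t\ge0}\beta^tD(X_t,J_t)'\,\Big|\,X_0=x,J_0=0\Big].
\]

\begin{assumption}[Instruments]\label{ass:rank}
There is a known $\dim\theta\times A$ matrix function $h$ with $|h|\le\bar C$ such that the smallest singular value of $\E[h(X)\Xi(X)]$ is at least $1/\bar C$.
\end{assumption}

This is the usual rank condition for CCP estimators. The matrix $\Xi$ is never estimated.

We observe $O_i=(X_{it},J_{it})_{t=0}^T$, $T\ge1$, for $n$ independent and identically distributed agents, each with her own exogenous path. The target is $\vartheta_0=(\theta_0',\delta_0)'$. Assumptions \ref{ass:trans}--\ref{ass:rank} are maintained unless stated otherwise. The letters $c$ and $C$ denote positive constants that depend only on $(\beta,\bar C,G,\dim\theta)$ and, in the smoothness results, on the fixed quantities introduced there.

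\section{Moment Functions with Cubic Bias}\label{sec:moments}

\subsection{Two Measurements of the First-Stage Error}

Fix a candidate CCP $p\in\PP$. The value differences and the expected shock that it implies are
\[
v(x)=(\nabla G)^{-1}(p(x)),\qquad e(x)=G(v(x))-v(x)'p(x).
\]
Hold the agent's observed exogenous path fixed. The \emph{replayed return} is what she would have earned along that path by following $p$. It is computed backwards from $W_{T+1}=0$:
\begin{equation}\label{eq:replay}
\begin{split}
W_t(s,j)&=u_\theta(s,Z_t,j)+\beta\int W_{t+1}(s')\,\kappa(ds'\mid s,Z_t,j,Z_{t+1}),\\
W_t(s)&=e(s,Z_t)+\sum_{j=0}^Ap(j\mid s,Z_t)\,W_t(s,j).
\end{split}
\end{equation}
The case $T=\infty$ is defined as the uniform limit. With $Y_t=(1\{J_t=j\})_{j=1}^A$, define the choice residual and the return residual
\[
R_t=Y_t-p(X_t),\qquad U_t=\big(W_t(S_t,j)-W_t(S_t,0)\big)_{j=1}^A-v(X_t).
\]

To describe their means, let $q=p_0-p$ and $\Delta=v_0-v$. Let $P^p=\sum_{j=0}^Ap(j\mid\cdot)P_j$ and $P=P^{p_0}$. The value of following $p$ is the bounded solution $V^p$ of
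\[
V^p=e+\sum_{j=0}^Ap(j\mid\cdot)u(\cdot,j)+\beta P^pV^p,
\]
and the regret from doing so is $B=V_0-V^p$.

\begin{proposition}[Two measurements]\label{prop:two}
Let $T=\infty$ and $\theta=\theta_0$. Then $\E[W_t(s)\mid\F_t,J_t]=V^p(s,Z_t)$, and
\begin{equation}\label{eq:two}
\E[R_t\mid\F_t]=q(X_t),\qquad \E[U_t\mid\F_t,J_t]=\Delta(X_t)-\beta\dot PB(X_t).
\end{equation}
Moreover,
\begin{equation}\label{eq:regret}
B=b+\beta P^pB,\qquad b=G(v_0)-G(v)-p'\Delta=\tfrac12q'\Delta+O(|q|^3).
\end{equation}
\end{proposition}

The second mean in \eqref{eq:two} does not depend on $J_t$. Hence $R_t'U_t/2$ estimates the one-period regret $b(X_t)$ up to third-order terms. We estimate the total regret by
\[
\Gamma_t=\frac12\sum_{r=t}^T\beta^{r-t}R_r'U_r .
\]

\subsection{The Moment Functions}

For welfare, we add the estimated regret to the replayed return. Given a candidate weight $w$ with $|w|\le\bar C$, let
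\begin{equation}\label{eq:psidelta}
\psi_\delta=\int W_0(s)\,\mu(ds\mid X_0)+w(X_0)\Gamma_0-\delta .
\end{equation}

For the utility parameters, we compare the two measurements of $\Delta(X_0)$. Let
\[
H=\nabla^2G(v(X_0)),\qquad \Pi=\Big(\frac{1\{J_0=j\}}{p(j\mid X_0)}-\frac{1\{J_0=0\}}{p(0\mid X_0)}\Big)_{j=1}^A,
\]
and let $\nabla^3G[y,z]$ be the vector with entries $\sum_{k,l}\partial_{jkl}G(v(X_0))y_kz_l$. Define
\begin{equation}\label{eq:psitheta}
\psi_\theta=h(X_0)\rho,\qquad \rho=U_0+\beta\,\Pi\,\Gamma_1-H^{-1}R_0+\tfrac12H^{-1}\nabla^3G[H^{-1}R_0,U_0].
\end{equation}
The second term of $\rho$ corrects the return residual for future regret. The last term corrects the choice residual for the curvature of $\nabla G$. We write $\psi(O,\vartheta,p,w)=(\psi_\theta',\psi_\delta)'$. This function is affine in $\vartheta=(\theta',\delta)'$.

\begin{example}[Binary logit]
With $p=p(X_0)$, the residual in \eqref{eq:psitheta} is
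\[
\rho=U_0-\frac{J_0-p}{p(1-p)}\Big\{1-\big(\tfrac12-p\big)U_0-\beta\Gamma_1\Big\}.
\]
\end{example}

\begin{theorem}[Cubic bias]\label{thm:cubic}
For every $p\in\PP$, every $w$ with $|w|\le\bar C$, and every $1\le T\le\infty$, the moment functions evaluated at $\vartheta_0$ satisfy
\begin{align*}
|\E\psi_\theta|&\le C\big(\|p-p_0\|_3^3+\beta^T\big),\\
|\E\psi_\delta|&\le C\big(\|p-p_0\|_3^3+\|w-w_0\|_3\,\|p-p_0\|_3^2+\beta^T\big).
\end{align*}
\end{theorem}

The constant does not depend on the size of the state space or on $Q$. The norms are taken under the observed stationary distribution, even though the replay visits states with other frequencies. No bound on the ratio of those frequencies is needed.

\begin{remark}[Comparison with the dual estimator]\label{rm:dual}
In the binary logit model with $\theta_0$ known, the debiased CNS estimator of average welfare averages $(1-\beta)^{-1}\{u(X,J)+\gamma_e-\ln p(J\mid X)\}$, where $\gamma_e$ is Euler's constant. Its bias is $(1-\beta)^{-1}$ times the mean Kullback--Leibler divergence between $p_0$ and $p$. By Pinsker's inequality this is at least $2(1-\beta)^{-1}\|p-p_0\|_2^2$. The rate $n^{-1/4}$ is therefore necessary for that estimator.
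\end{remark}

\begin{remark}[Omitted state variables]
Suppose agents observe components of $Z_t$ that the researcher does not, and that these do not enter $\bar u$, $D$, $\kappa$, $\mu$, or $h$. If $p$ and $w$ depend only on observed variables, then $\psi$ can still be computed and Theorem \ref{thm:cubic} applies as stated. Private information that moves choice probabilities by $\epsilon$ thus causes a bias of order at most $\epsilon^3$ in $\theta$ and in average welfare. The dual estimator of Remark \ref{rm:dual} overstates welfare by an amount of order $\epsilon^2$.
\end{remark}

\begin{remark}[Computation]
Recursion \eqref{eq:replay} never integrates over $Z$. When $S$ takes many values, each $W$ can be replaced by an average over simulated paths of $S$. Since $\psi$ is affine in the replayed returns, this does not change its mean.
\end{remark}

\section{Estimation and Inference}\label{sec:estimation}

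\subsection{General First Stage}

\begin{algo}\label{alg:main}
\leavevmode
\begin{enumerate}
\item Split the agents into a fixed number $L\ge2$ of folds $I_1,\dots,I_L$ whose sizes differ by at most one.
\item From the agents outside $I_\ell$, compute $\widehat p_\ell\in\PP$ and $\widehat w_\ell$ with $|\widehat w_\ell|\le\bar C$. If $w_0$ is known, set $\widehat w_\ell=w_0$.
\item For $i\in I_\ell$, compute $\widehat\psi_i(\vartheta)=\psi(O_i,\vartheta,\widehat p_\ell,\widehat w_\ell)$.
\item Let $\widehat\vartheta$ solve the linear system $\sum_i\widehat\psi_i(\vartheta)=0$. Project it on a fixed ball that contains all possible values of $\vartheta_0$ in its interior. If the system is singular, set $\widehat\vartheta=0$.
\item With $\widehat\Upsilon=n^{-1}\sum_i\partial_\vartheta\widehat\psi_i$, estimate the variance by
\[
\widehat\Omega=\widehat\Upsilon^{-1}\Big(n^{-1}\sum_i\widehat\psi_i(\widehat\vartheta)\widehat\psi_i(\widehat\vartheta)'\Big)(\widehat\Upsilon^{-1})' .
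\]
\end{enumerate}
\end{algo}

Let $\psi_0$ denote $\psi$ at $(\vartheta_0,p_0,w_0)$ with $T=\infty$. Let $\Upsilon=\E[\partial_\vartheta\psi_0]$ and $\Omega=\Upsilon^{-1}\E[\psi_0\psi_0'](\Upsilon^{-1})'$.

\begin{theorem}[Inference with an $n^{-1/6}$ first stage]\label{thm:inference}
(a) If Algorithm \ref{alg:main} uses a fixed $p\in\PP$ and $w=w_0$, then for all $n$ and $T$,
\[
\E|\widehat\vartheta-\vartheta_0|\le C\big(n^{-1/2}+\|p-p_0\|_3^3+\beta^T\big).
\]
(b) Suppose that $\beta^T=o(n^{-1/2})$ and that, for each $\ell$, $\|\widehat w_\ell-w_0\|_3=o_P(1)$,
\[
\|\widehat p_\ell-p_0\|_3=o_P(n^{-1/6}),\qquad \|\widehat w_\ell-w_0\|_3\,\|\widehat p_\ell-p_0\|_3^2=o_P(n^{-1/2}).
\]
Then
\begin{equation}\label{eq:clt}
\sqrt n(\widehat\vartheta-\vartheta_0)\to_dN(0,\Omega),\qquad \widehat\Omega\to_p\Omega .
\end{equation}
\end{theorem}

\begin{remark}[Rate conditions]
Since $\|p-p_0\|_3^3\le C\|p-p_0\|_2^2$, the condition on $\widehat p_\ell$ is implied by the usual mean square rate $o_P(n^{-1/4})$. Consider a first stage with $L_3$ rate $\sqrt{k\ln(d_X)/n}$, as for a logit Lasso with $k$ relevant regressors among $d_X$ sub-Gaussian ones. Theorem \ref{thm:inference} allows $k\ln d_X=o(n^{2/3})$, whereas a quadratic remainder requires $k\ln d_X=o(n^{1/2})$.
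\end{remark}

\subsection{Smooth Choice Probabilities}

\begin{assumption}[Smoothness]\label{ass:smooth}
The state space is the product of a finite set and $[0,1]^d$. The density of $X$ with respect to the product of counting and Lebesgue measure lies between $1/\bar C$ and $\bar C$. For each value of the discrete coordinates, $p_0$ has H\"older norm of order $\sigma$ at most $\bar C$.
\end{assumption}

A first stage with the optimal rate $n^{-\sigma/(2\sigma+d)}$ satisfies Theorem \ref{thm:inference}(b) only if $\sigma>d/4$. To go further, we undersmooth and remove the effect of first-stage noise by the generalized jackknife of \citet{SGO}. The use of several independent undersmoothed first stages is in the spirit of \citet{NR}.

Suppose $\sigma>d/6$. Choose a number $a$ and an integer $M$ such that
\begin{equation}\label{eq:tuning}
\frac1{6\sigma}<a<\frac1d,\qquad (M+1)\min\Big\{a\sigma,\frac{1-ad}2\Big\}>\frac12 .
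\end{equation}
Let a \emph{cell} be a value of the discrete coordinates times a cube in the regular partition of $[0,1]^d$ with side $\lambda_n=1/\lceil n^a\rceil$.

\begin{algo}\label{alg:smooth}
Replace steps (2) and (3) of Algorithm \ref{alg:main} by the following.
\begin{enumerate}
\item[(2)] Split the agents outside $I_\ell$ into $M$ blocks of equal size, discarding any remainder. Within each block and each cell, regress $Y_{i0}$ on a polynomial of degree $\lfloor\sigma\rfloor$ in the continuous coordinates of $X_{i0}$. Let $\widehat p_{\ell r}$ be the average of the fits from the first $r$ blocks, projected pointwise into $\PP$.
\item[(3)] For $i\in I_\ell$, compute
\[
\widehat\psi_i(\vartheta)=\sum_{r=1}^Mc_r\,\psi(O_i,\vartheta,\widehat p_{\ell r},w_0),\qquad c_r=\frac{(-1)^{M-r}r^M}{r!\,(M-r)!}.
\]
\end{enumerate}
\end{algo}

\begin{theorem}[Inference for $\sigma>d/6$]\label{thm:smooth}
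Suppose that Assumption \ref{ass:smooth} holds with $\sigma>d/6$, that $w_0$ is known, and that $\beta^T=o(n^{-1/2})$. Then the estimator of Algorithm \ref{alg:smooth} satisfies \eqref{eq:clt}.
\end{theorem}

\section{Lower Bounds}\label{sec:lower}

In this section choice is binary, shocks are logit, $\theta$ is scalar, $\delta_0$ is average welfare, and $\bar C\ge16/\beta$. A \emph{specification} consists of the state space and the known objects $(\kappa,\bar u,D,h)$. A \emph{model} adds $\theta_0$, $Q$, and a stationary distribution, subject to Assumptions \ref{ass:trans}--\ref{ass:rank}.

Given a specification and a first stage $p\in\PP$, let $\mathcal M(p,\epsilon)$ be the set of models with $\|p-p_0\|_3\le\epsilon$. Define
\[
\mathcal R_\delta(n,T,\epsilon)=\sup_{\text{specification},\ p}\ \inf_{\widehat\delta}\ \sup_{\mathcal M(p,\epsilon)}\E|\widehat\delta-\delta_0| .
\]
The infimum is over all estimators, which may use the specification, $p$, and $\epsilon$. Define $\mathcal R_\theta$ in the same way.

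\begin{theorem}[Minimax rate]\label{thm:minimax}
For all $n\ge1$, $T\ge1$, and $\epsilon\in[0,1]$,
\[
c\big(n^{-1/2}+\epsilon^3+\beta^T\big)\le\mathcal R_\delta(n,T,\epsilon)\le C\big(n^{-1/2}+\epsilon^3+\beta^T\big).
\]
The same upper bound holds for $\mathcal R_\theta$, and $\mathcal R_\theta(n,T,\epsilon)\ge c(\epsilon^3+\beta^T)$.
\end{theorem}

The term $\epsilon^3$ already arises in a single specification, an investment problem with one period of time to build. It persists for every panel length, and also when the first-stage error is bounded in the supremum norm. The term $\beta^T$ arises when the time to build exceeds the panel length. Particular specifications can be easier than these.

\begin{theorem}[No root-$n$ estimator for $\sigma<d/6$]\label{thm:smoothlower}
Let $0<\sigma<d/6$. There is a specification such that, for all sufficiently large $nT$,
\[
\inf_{\widehat\delta}\ \sup\ \E|\widehat\delta-\delta_0|\ge c\,(nT)^{-6\sigma/(6\sigma+d)},
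\]
where the supremum is over models that satisfy Assumption \ref{ass:smooth}. The same bound holds for $\theta_0$.
\end{theorem}

The exponent is smaller than $1/2$. Hence no estimator is uniformly root-$n$ consistent when $T$ grows more slowly than every power of $n$.

\begin{remark}[The role of exogeneity]
The cubic rate requires that the exogenous path be observed whichever action is taken. Suppose that in the investment problem the return is revealed only when the agent invests, so that the unknown part of the transition depends on the action. Then the minimax risk for $\theta_0$ is at least $c\epsilon^2$ for every $n$ and $T$. Appendix \ref{app:exog} gives the argument.
\end{remark}

\section{Conclusions}\label{sec:conclusion}

When the unknown dynamics are exogenous, inference on utility parameters and on welfare metrics with known weights requires only an estimate of the choice probabilities. The accuracy required of that estimate is $n^{-1/6}$, and the corresponding smoothness threshold is $d/6$. Both are sharp. Welfare decompositions are covered when their weight is also estimated faster than $n^{-1/6}$.

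Several questions remain open. We do not claim that $\Omega$ is the semiparametric efficiency bound. We have not treated the boundary $\sigma=d/6$ or found the exact rate below it. The results also do not cover policies under which no agent is observed, because there is then no choice to serve as a second measurement.

\appendix

\section{Proofs for Section \ref{sec:moments}}\label{app:cubic}

We use three facts repeatedly.

First, the values of $p\in\PP$ lie in a compact convex subset of the open simplex. Hence $v$, $e$, $H^{-1}$, and the derivatives of $G$ at $v$ are bounded, smooth functions of $p(x)$, and $|\Delta|\le C|q|$. At $\theta=\theta_0$, the variables $W_t$, $U_t$, $\Gamma_t$, $\psi$ and their $\theta$-derivatives are bounded uniformly in $T$ and $p$.

Second, for bounded $f$ and $1\le r<\infty$,
\begin{equation}\label{eq:ops}
\|Pf\|_r\le\|f\|_r,\qquad |P_jf|+|\dot Pf|\le C\,P|f|,\qquad P^pf=Pf-q'\dot Pf .
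\end{equation}
These follow, respectively, from stationarity and Jensen's inequality, from $p_0(j\mid x)\ge2\underline p$, and from the definitions. In particular $(\I-\beta P)^{-1}$ has norm at most $(1-\beta)^{-1}$ on each $L_r$.

Third, iterating Assumption \ref{ass:trans} shows that, given $(\F_t,J_t)$, the path $(Z_{t+1},Z_{t+2},\dots)$ is a $Q$-chain started at $Z_t$. So if $F_t$ is a bounded function of $(X_t,Z_{t+1},Z_{t+2},\dots)$, then
\begin{equation}\label{eq:exog}
\E[F_t\mid\F_t,J_t]=\E[F_t\mid X_t],\qquad \E[R_tF_t\mid\F_t]=q(X_t)\,\E[F_t\mid X_t].
\end{equation}
This applies to the entries of $U_t$ and $\partial_\theta U_t$ for every $T$.

\begin{proof}[Proof of Proposition \ref{prop:two}]
For $T=\infty$, $W_t(s)$ is a fixed bounded function of $(s,Z_t,Z_{t+1},\dots)$. Its mean given $(\F_t,J_t)$ is therefore $f(s,Z_t)$, where $f$ does not depend on $t$. By \eqref{eq:replay}, the conditional mean of $W_t(s,j)$ is $u(\cdot,j)+\beta P_jf$ evaluated at $(s,Z_t)$, and $f$ solves the equation that defines $V^p$. So $f=V^p$. Substituting $V^p=V_0-B$ and using \eqref{eq:bellman} gives the second part of \eqref{eq:two}. The first part is the definition of $p_0$.

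Next, \eqref{eq:bellman} and the definition of $e$ give
\[
e+\sum_jp(j\mid\cdot)u(\cdot,j)+\beta P^pV_0=G(v)-v'p+u(\cdot,0)+\beta P_0V_0+p'v_0=V_0-b .
\]
Subtracting the equation for $V^p$ yields $B=b+\beta P^pB$. Finally,
\[
b=\int_0^1\{\nabla G(v+t\Delta)-\nabla G(v)\}'\Delta\,dt .
\]
The integrand equals $0$ at $t=0$ and $q'\Delta$ at $t=1$, and its second derivative is $O(|\Delta|^3)$. The trapezoid rule gives $|b-q'\Delta/2|\le C|q|^3$.
\end{proof}

For $T=\infty$ and $\theta=\theta_0$, equations \eqref{eq:two} and \eqref{eq:exog} and the Markov property give
\begin{equation}\label{eq:Bbar}
\E[\Gamma_t\mid\F_t]=\bar B(X_t),\qquad \bar B=\tfrac12(\I-\beta P)^{-1}\big\{q'(\Delta-\beta\dot PB)\big\}.
\end{equation}

\begin{lemma}[Regret bounds]\label{lem:regret}
Let $\epsilon=\|q\|_3$. Then
\[
\|B\|_3\le C\epsilon,\qquad \|B\|_{3/2}\le C\epsilon^2,\qquad \|B-\bar B\|_1\le C\epsilon^3 .
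\]
\end{lemma}

\begin{proof}
By \eqref{eq:regret} and \eqref{eq:ops},
\begin{equation}\label{eq:Bres}
B=(\I-\beta P)^{-1}\big(b-\beta q'\dot PB\big),\qquad |b|\le C|q|^2 .
\end{equation}
Both $B$ and $q$ are bounded, so the function in parentheses is at most $C|q|$ in absolute value. This gives the first bound. H\"older's inequality and \eqref{eq:ops} then give
\[
\|B\|_{3/2}\le C\|q\|_3^2+C\|q\|_3\|B\|_3\le C\epsilon^2 .
\]
Subtracting \eqref{eq:Bbar} from \eqref{eq:Bres},
\[
B-\bar B=(\I-\beta P)^{-1}\big(b-\tfrac12q'\Delta-\tfrac\beta2q'\dot PB\big).
\]
Therefore $\|B-\bar B\|_1\le C\|q\|_3^3+C\|q\|_3\|B\|_{3/2}\le C\epsilon^3$.
\end{proof}

A superscript now indicates the panel length.

\begin{lemma}[Truncation]\label{lem:trunc}
At $\vartheta_0$, for all $p\in\PP$, $|w|\le\bar C$, and $T\ge1$,
\[
|\psi^T-\psi^\infty|+|\partial_\vartheta\psi^T-\partial_\vartheta\psi^\infty|\le CT\beta^T,\qquad |\E\psi^T-\E\psi^\infty|\le C\beta^T(1+T\|q\|_1).
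\]
\end{lemma}

\begin{proof}
Backward induction in \eqref{eq:replay} gives $|W_t^T-W_t^\infty|\le C\beta^{T-t}$ for $t\le T$. The same bound holds for $U_t$ and for the $\theta$-derivatives. The terms of $\Gamma_0^\infty$ and $\Gamma_1^\infty$ dated after $T$ sum to at most $C\beta^T$. Hence $\psi^T-\psi^\infty$ equals a term bounded by $C\beta^T$ plus
\[
\sum_{t=1}^T\beta^t\,\varphi\,R_t'(U_t^T-U_t^\infty),
\]
where $\varphi$ is a bounded vector function of $(X_0,J_0)$. Each summand is at most $C\beta^T$. The same argument applies to the derivative, which proves the first claim. Since $\varphi$ is $\F_t$-measurable for $t\ge1$, \eqref{eq:exog} bounds the mean of each summand by $C\beta^T\E|q(X_t)|=C\beta^T\|q\|_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cubic}]
Let $\epsilon=\|q\|_3$. Steps 1 and 2 take $T=\infty$.

\textbf{Step 1 (Welfare).} Proposition \ref{prop:two} gives $\E\int W_0(s)\mu(ds\mid X_0)=\E[w_0V^p]$. With \eqref{eq:Bbar},
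\begin{equation}\label{eq:meandelta}
\E\psi_\delta=\E[w\bar B]-\E[w_0B]=\E[w(\bar B-B)]+\E[(w-w_0)B].
\end{equation}
Lemma \ref{lem:regret} and H\"older's inequality bound this by $C\epsilon^3+C\|w-w_0\|_3\epsilon^2$.

\textbf{Step 2 (Utility parameters).} Since $\Pi$ is $\F_1$-measurable, \eqref{eq:Bbar} shows that $\mathcal I=\E[\Pi\Gamma_1\mid X_0]$ has entries
\begin{equation}\label{eq:ipw}
\mathcal I_j=\frac{p_0(j\mid\cdot)}{p(j\mid\cdot)}P_j\bar B-\frac{p_0(0\mid\cdot)}{p(0\mid\cdot)}P_0\bar B .
\end{equation}
By \eqref{eq:two} and \eqref{eq:exog},
\begin{equation}\label{eq:meanrho}
\begin{split}
\E[\rho\mid X_0]={}&\Big\{\Delta-H^{-1}q+\tfrac12H^{-1}\nabla^3G[H^{-1}q,\Delta]\Big\}\\
&+\beta\big\{\mathcal I-\dot PB\big\}-\tfrac\beta2H^{-1}\nabla^3G[H^{-1}q,\dot PB].
\end{split}
\end{equation}
Taylor's theorem gives $q=H\Delta+\frac12\nabla^3G[\Delta,\Delta]+O(|q|^3)$, and in particular $H^{-1}q=\Delta+O(|q|^2)$. So the first term of \eqref{eq:meanrho} is $O(|q|^3)$. The ratios in \eqref{eq:ipw} are $1+O(|q|)$, so by \eqref{eq:ops} the second term is at most $CP|\bar B-B|+C|q|P|B|$. The third is at most $C|q|P|B|$. Therefore
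\[
\E\big|\E[\rho\mid X_0]\big|\le C\big(\epsilon^3+\|\bar B-B\|_1+\epsilon\|B\|_{3/2}\big)\le C\epsilon^3 .
\]
As $h$ is bounded, $|\E\psi_\theta|\le C\epsilon^3$.

\textbf{Step 3 (Finite panels).} By Lemma \ref{lem:trunc}, truncation adds at most $C\beta^T+CT\beta^T\epsilon$. Young's inequality gives $T\beta^T\epsilon\le\epsilon^3+(T\beta^T)^{3/2}\le\epsilon^3+C\beta^T$.
\end{proof}

\section{Asymptotic Theory}\label{app:asymptotics}

\subsection{General First Stage}

\begin{lemma}[Continuity and rank]\label{lem:cont}
At $\vartheta_0$, for all $p\in\PP$ and $|w|\le\bar C$,
\[
\E|\psi^T-\psi_0|+\E|\partial_\vartheta\psi^T-\partial_\vartheta\psi_0|\le C\big(\|p-p_0\|_1+\|w-w_0\|_1+T\beta^T\big).
\]
The same bound holds for the second moments of the two differences. Also $|\Upsilon^{-1}|\le C$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:trunc} it suffices to take $T=\infty$. Let $d_t(s)$ be the absolute difference between the values of $W_t(s)$ under $p$ and under $p_0$. From \eqref{eq:replay},
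\[
d_t(s)\le C|q(s,Z_t)|+\beta\sum_jp_0(j\mid s,Z_t)\int d_{t+1}(s')\,\kappa(ds'\mid s,Z_t,j,Z_{t+1}).
\]
Thus $\bar d(s,z)=\E[d_t(s)\mid Z_t=z]$ satisfies $\bar d\le C|q|+\beta P\bar d$, and $\|\bar d\|_1\le C\|q\|_1$.

By \eqref{eq:ops}, each $U_t$ then changes by at most $C\|q\|_1$ in mean absolute value. By Assumption \ref{ass:metric}, so does $\int W_0\,d\mu$. Apart from $w$, the remaining factors in $\psi$ are bounded Lipschitz functions of $p(X_t)$ for some $t$. Summing over $t$ with weights $\beta^t$ gives the bound for $\psi$. The derivative $\partial_\theta W_t$ satisfies \eqref{eq:replay} with $D$ in place of $u_\theta$ and $e=0$, so the same argument applies to $\partial_\vartheta\psi$. Both differences are bounded, which gives the claim for second moments.

At $p=p_0$ we have $q=0$. By \eqref{eq:exog}, every term of $\partial_\theta\rho$ that contains some $R_t$ has mean zero given $X_0$. The remaining term satisfies $\E[\partial_\theta U_0\mid X_0]=\Xi(X_0)$, by the argument of Proposition \ref{prop:two}. Hence $\Upsilon$ is bounded and block triangular, with diagonal blocks $\E[h\Xi]$ and $-1$.
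\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:inference}]
When $\widehat\Upsilon$ is invertible, the estimator before projection equals
\begin{equation}\label{eq:linear}
\vartheta_0-\widehat\Upsilon^{-1}\,n^{-1}\sum_i\widehat\psi_i(\vartheta_0).
\end{equation}
Projection does not increase its distance from $\vartheta_0$.

\textbf{Step 1 (Part (a)).} Let $\epsilon=\|p-p_0\|_3$. Lemma \ref{lem:cont} gives $|\E\widehat\Upsilon-\Upsilon|\le C(\epsilon+T\beta^T)$. If the right side exceeds $1/(4|\Upsilon^{-1}|)$, then $\epsilon^3+\beta^T\ge c$, and the claim holds because $\widehat\vartheta$ is bounded. Otherwise, Chebyshev's inequality gives $|\widehat\Upsilon^{-1}|\le C$ outside an event of probability at most $C/n$. By Theorem \ref{thm:cubic} and boundedness, the average in \eqref{eq:linear} has expected norm at most $C(n^{-1/2}+\epsilon^3+\beta^T)$. This proves (a).

\textbf{Step 2 (Part (b)).} Extend each agent's path beyond $T$, and let $\psi_{0i}$ be $\psi_0$ evaluated on the path of agent $i$. These variables are i.i.d. and bounded, and have mean zero by Theorem \ref{thm:cubic}.

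Condition on the agents outside $I_\ell$. The differences $\widehat\psi_i(\vartheta_0)-\psi_{0i}$, $i\in I_\ell$, are then i.i.d. Their mean is $o_P(n^{-1/2})$ by Theorem \ref{thm:cubic}, and their second moment is $o_P(1)$ by Lemma \ref{lem:cont}. The conditional Chebyshev and Markov inequalities give
\[
n^{-1/2}\sum_i\big(\widehat\psi_i(\vartheta_0)-\psi_{0i}\big)=o_P(1),\qquad n^{-1}\sum_i\big|\widehat\psi_i(\vartheta_0)-\psi_{0i}\big|^2=o_P(1).
\]
In the same way $\widehat\Upsilon\to_p\Upsilon$. Asymptotic normality follows from \eqref{eq:linear} and the central limit theorem. Since $|\widehat\psi_i(\widehat\vartheta)-\widehat\psi_i(\vartheta_0)|\le C|\widehat\vartheta-\vartheta_0|$, we also obtain $\widehat\Omega\to_p\Omega$.
\end{proof}

\subsection{Smooth Choice Probabilities}

Let $\Phi(p)=\E\,\psi^\infty(O,\vartheta_0,p,w_0)$.

\begin{lemma}[Smoothness of the bias]\label{lem:Phi}
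There is $\eta_0>0$ such that, on the ball $\|p-p_0\|_\infty<\eta_0$, the map $\Phi$ has bounded Fr\'echet derivatives of every order in the supremum norm. If $p$ and $\tilde p$ are both within $\eta<\eta_0$ of $p_0$ in that norm, then
\begin{equation}\label{eq:lip}
|\Phi(p)-\Phi(\tilde p)|\le C\eta\,\|p-\tilde p\|_1 .
\end{equation}
\end{lemma}

\begin{proof}
Choose $\eta_0$ so that the ball lies in $\PP$ and $\beta P^pf\le\frac{1+\beta}2Pf$ for all $f\ge0$ and all $p$ in the ball. Then $(\I-\beta P^p)^{-1}$ is uniformly bounded both in the supremum norm and in $L_1$.

Call a map $F$ from the ball to bounded functions \emph{regular} if it is bounded, has bounded derivatives of every order in the supremum norm, and satisfies
\[
\|\partial^kF(p)[f_1,\dots,f_k]\|_1\le C_k\|f_1\|_1\prod_{i=2}^k\|f_i\|_\infty,\qquad k\ge1 .
\]
A smooth pointwise function of $(p(x),p_0(x))$ is regular. By the Leibniz rule, products of regular maps are regular. Regularity is also preserved by $P_j$, by $(\I-\beta P)^{-1}$, and by multiplication with a fixed bounded function.

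The map $B=(\I-\beta P^p)^{-1}b$ is smooth because $P^pf=P_0f+p'\dot Pf$ is affine in $p$. Differentiating \eqref{eq:regret} gives
\[
\partial^kB[f_1,\dots,f_k]=(\I-\beta P^p)^{-1}\Big(\partial^kb[f_1,\dots,f_k]+\beta\sum_{i=1}^kf_i'\,\dot P\,\partial^{k-1}B[(f_l)_{l\ne i}]\Big).
\]
By induction on $k$, $B$ is regular. Equations \eqref{eq:Bbar} and \eqref{eq:meandelta}--\eqref{eq:meanrho} now express $\Phi$ as the expectation of a regular map.

Theorem \ref{thm:cubic} implies $\partial\Phi(p_0)=0$. Regularity with $k=2$ then gives $|\partial\Phi(p)[f]|\le C\|p-p_0\|_\infty\|f\|_1$. Integrating along the segment from $p$ to $\tilde p$ proves \eqref{eq:lip}.
\end{proof}

Let $\widehat p$ be the cellwise fit from one block, and let $\eta_n=\lambda_n^\sigma+\sqrt{\ln n/(n\lambda_n^d)}$.

\begin{lemma}[First stage]\label{lem:first}
There is an event $\mathcal E$, determined by the block, with $\Pr(\mathcal E^c)\le Cn^{-3}$, such that $\tilde p=\widehat p\,1_{\mathcal E}+p_01_{\mathcal E^c}$ satisfies
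\[
\|\tilde p-p_0\|_\infty\le C\eta_n,\qquad \|\E\tilde p-p_0\|_\infty\le C(\lambda_n^\sigma+n^{-3}),\qquad \E\|\tilde p-\tilde p^{(i)}\|_1^2\le Cn^{-2}.
\]
Here $\tilde p^{(i)}$ is computed after replacing agent $i$ by an independent copy.
\end{lemma}

\begin{proof}
Let $N\asymp n$ be the block size, and drop the date index. For a cell $k$, let $g_k(x)$ be the vector of monomials in the coordinates rescaled to the unit cube, times the indicator of the cell. Define
\[
\widehat\Sigma_k=\frac1{N\lambda_n^d}\sum_ig_k(X_i)g_k(X_i)',\qquad \widehat\zeta_k=\frac1{N\lambda_n^d}\sum_ig_k(X_i)\big(Y_i-p_0(X_i)\big)'.
\]
By the density bounds, the eigenvalues of $\E\widehat\Sigma_k$ are bounded above and away from zero. Let $\mathcal E_1$ be the event that all $\widehat\Sigma_k$ have eigenvalues in $[c,C]$. Let $\mathcal E$ be its intersection with the event $\max_k|\widehat\zeta_k|\le C\sqrt{\ln n/(n\lambda_n^d)}$. There are $O(n)$ cells, and $n\lambda_n^d$ grows like a positive power of $n$. Bernstein's inequality and a union bound give $\Pr(\mathcal E^c)\le Cn^{-3}$ for suitable constants.

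On $\mathcal E_1$, each cell contains at most $CN\lambda_n^d$ observations. Hence $\widehat p(x)=\sum_i\varpi_i(x)Y_i$, with weights that depend only on the $X_i$, vanish outside the cell of $x$, satisfy $\sum_i|\varpi_i(x)|\le C$, and reproduce polynomials. A Taylor expansion gives
\[
\Big|\sum_i\varpi_i(x)p_0(X_i)-p_0(x)\Big|\le C\lambda_n^\sigma .
\]
Together with the bound on $\widehat\zeta_k$, this proves the first claim.

Since $\mathcal E_1$ depends only on the $X_i$, the same display gives $|\E[(\widehat p(x)-p_0(x))1_{\mathcal E_1}]|\le C\lambda_n^\sigma$. The fit is bounded on $\mathcal E_1$, so replacing $\mathcal E_1$ by $\mathcal E$ changes this by at most $Cn^{-3}$. This proves the second claim.

If both samples lie in $\mathcal E$, replacing one agent changes the fit in at most two cells, by at most $C/(N\lambda_n^d)$. Each cell has probability at most $C\lambda_n^d$, so $\|\tilde p-\tilde p^{(i)}\|_1\le C/n$. The complementary event contributes at most $Cn^{-3}$ to the second moment.
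\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
The $c_r$ are the Lagrange weights for evaluating at zero a polynomial of degree $M-1$ from its values at $1,1/2,\dots,1/M$. Therefore
\begin{equation}\label{eq:jack}
\sum_rc_r=1,\qquad \sum_rc_rr^{-l}=0\quad(l=1,\dots,M-1).
\end{equation}
Fix a fold. Let $\tilde p_1,\dots,\tilde p_M$ be the modified fits of Lemma \ref{lem:first}. They are i.i.d. and lie in a finite-dimensional space. Let $\bar p_r$ be the average of the first $r$ of them, let $p_*=\E\tilde p_1$, and set
\[
\Psi_n=\sum_rc_r\Phi(\bar p_r).
\]
With probability tending to one, $\widehat p_{\ell r}=\bar p_r$ for all $r$.

\textbf{Step 1 (Mean of $\Psi_n$).} By Lemma \ref{lem:Phi}, for large $n$,
\[
\Phi(\bar p_r)=\Phi(p_*)+\sum_{k=1}^M\frac1{k!}\partial^k\Phi(p_*)[\bar p_r-p_*,\dots,\bar p_r-p_*]+O(\eta_n^{M+1}).
\]
Substitute $\bar p_r-p_*=r^{-1}\sum_{l\le r}(\tilde p_l-p_*)$ and group terms according to which indices coincide. The mean of the $k$th term is
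\[
r^{-k}\sum_\pi r(r-1)\cdots(r-|\pi|+1)\,\alpha_\pi ,
\]
where $\pi$ ranges over the partitions of $\{1,\dots,k\}$ and $\alpha_\pi$ does not depend on $r$.

If $\pi$ has a singleton block, then $\alpha_\pi=0$ by independence and centering. The remaining partitions have $1\le|\pi|\le k/2$. So the mean is a linear combination of $r^{-1},\dots,r^{-(k-1)}$, and it is eliminated by \eqref{eq:jack}. Theorem \ref{thm:cubic}, Lemma \ref{lem:first}, and \eqref{eq:tuning} now give
\[
|\E\Psi_n|\le|\Phi(p_*)|+C\eta_n^{M+1}\le C\big(\lambda_n^{3\sigma}+n^{-9}+\eta_n^{M+1}\big)=o(n^{-1/2}).
\]

\textbf{Step 2 (Variance of $\Psi_n$).} By \eqref{eq:lip} and Lemma \ref{lem:first}, replacing one agent changes $\Psi_n$ by an amount whose second moment is at most $C\eta_n^2/n^2$. The Efron--Stein inequality bounds the variance by the sum of these second moments over agents. Hence $\E|\Psi_n-\E\Psi_n|^2\le C\eta_n^2/n=o(1/n)$.

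\textbf{Step 3 (Conclusion).} Steps 1 and 2 give $\Psi_n=o_P(n^{-1/2})$. By Lemma \ref{lem:trunc}, truncation changes the conditional mean of the moment by at most $C\beta^T(1+T\eta_n)$. This is $o(n^{-1/2})$, because $T\beta^T=O(n^{-1/2}\ln n)$ and $\eta_n\ln n\to0$. So the conditional mean of $\widehat\psi_i(\vartheta_0)$ is $o_P(n^{-1/2})$.

Since $\sum_rc_r=1$, Lemma \ref{lem:cont} shows that $\widehat\psi_i(\vartheta_0)$ and its derivative converge in conditional mean square to $\psi_{0i}$ and its derivative. Step 2 of the proof of Theorem \ref{thm:inference} now applies.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

Let $\Lambda$ be the logistic distribution function, and let $\bar e(v)=G(v)-v\Lambda(v)$. This is binary entropy plus a constant, so it is even in $v$. Taking expectations in the equation for $V^{p_0}=V_0$ and using stationarity gives the dual formula of CNS,
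\begin{equation}\label{eq:dual}
(1-\beta)\delta_0=\E\big[u(X_0,J_0)+\bar e(v_0(X_0))\big].
\end{equation}

We use the following standard reduction. Consider two priors over models whose marginal laws for the data are within $1/2$ in total variation. Suppose that under each prior the target is within $\gamma/4$ of a fixed center with probability at least $7/8$, and that the centers are $\gamma$ apart. Then every estimator has maximal risk at least $\gamma/32$. Indeed, under one of the priors the estimator is at least $\gamma/2$ from that prior's center with probability at least $1/4$. Its error is then at least $\gamma/4$ with probability at least $1/8$.

\subsection{An Investment Problem}\label{app:invest}

Let $S_{t+1}=J_t$ and $Z_t=(\xi_t,\chi_t)\in\{-1,1\}\times[0,1]^d$. The signal $\chi_{t+1}$ is uniform and independent of the past and of $\xi_{t+1}$. The return $\xi_{t+1}$ has conditional mean $y(\chi_t)$ for an unknown function $y$. Utility is
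\[
u_\theta(x,j)=\theta j+s\,\xi/\beta .
\]
The controlled state affects current utility only, and does so additively. Hence $v_0(x)=\theta+y(\chi)$ and $\Xi=1$, and we take $h=1$. If $|y|\le1/2$ and $|\theta|\le1/2$, the stationary density lies in $[1/16,1]$ and Assumptions \ref{ass:trans}--\ref{ass:rank} hold. By \eqref{eq:dual},
\[
(1-\beta)\delta_0=\int f(\theta,y(\chi))\,d\chi,\qquad f(\theta,y)=(\theta+y/\beta)\Lambda(\theta+y)+\bar e(\theta+y).
\]
Since $\Lambda(-v)=1-\Lambda(v)$,
\begin{equation}\label{eq:flip}
f(\theta,y)-f(-\theta,-y)=\theta+y/\beta .
\end{equation}

Let $g(t)=\cos2\pi t+\cos4\pi t$. Then $|g|\le2$, $\int_0^1g=0$, and $\int_0^1g^3=3/4$. For $0<\tau\le1/4$, let $\theta_\tau\in[-2\tau,2\tau]$ be the unique solution of
\begin{equation}\label{eq:thetatau}
\int_0^1\tanh\Big(\frac{\theta+\tau g(t)}2\Big)dt=0 .
\end{equation}
At $\theta=0$ the integral is $-\tau^3/32+O(\tau^5)$. Its derivative on $[-2\tau,2\tau]$ is $1/2+O(\tau^2)$. So $\theta_\tau=\tau^3/16+O(\tau^5)$. Fix $\tau_0\le1/4$ such that $\theta_\tau\ge\tau^3/32$ for $\tau\le\tau_0$.

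Partition $[0,1]^d$ into $k^d$ equal cubes with centers $\chi^{(l)}$. Let $\phi$ be a smooth function that equals one on $[-1/2,1/2]^d$ and has support in $(-1,1)^d$. For independent uniform variables $\omega_l$ on $[0,1]$, define
\[
y_\omega(\chi)=\tau\,g\Big(\sum_l\omega_l\,\phi\big(k(\chi-\chi^{(l)})\big)\Big).
\]
This random function has three properties.
\begin{enumerate}
\item At each $\chi$, some $\omega_l$ has coefficient one. The argument of $g$ is therefore uniform modulo one, and $y_\omega(\chi)$ has exactly the law of $\tau g(\omega_1)$.
\item Its restrictions to sets that are more than $2/k$ apart in the maximum norm are independent.
\item Its derivatives of order $r$ are bounded by $C_r\tau k^r$.
\end{enumerate}

The two priors set $(\theta_0,y)=(\theta_\tau,y_\omega)$ and $(\theta_0,y)=(-\theta_\tau,-y_\omega)$. Let $\mathbb P_+$ and $\mathbb P_-$ be the resulting laws of the data. Under both priors $\|p_0-1/2\|_\infty\le\tau$. By property (3), the H\"older norm of order $\sigma$ of $p_0-1/2$ is at most $C\tau k^\sigma$.

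\begin{lemma}[Separation and divergence]\label{lem:kl}
Let $N=n(T+2)$ and $\tau\le\tau_0$.

(a) The two values of $\theta_0$ differ by $2\theta_\tau$. The two prior means of $\delta_0$ differ by $\theta_\tau/(1-\beta)$. The variance of $\delta_0$ under either prior is at most $C\tau^2k^{-d}$.

(b) If $Nk^{-d}\le c$, then $\mathrm{KL}(\mathbb P_+,\mathbb P_-)\le CN^2k^{-d}\tau^6$.
\end{lemma}

\begin{proof}
\textbf{Step 1 (Separation).} The difference of the means follows from \eqref{eq:flip} and $\E y_\omega(\chi)=0$. The variable $f(\pm\theta_\tau,\pm y_\omega(\chi))$ has variance at most $C\tau^2$ at each $\chi$. By property (2), its covariance at two points vanishes outside a set of pairs of measure at most $(4/k)^d$. This proves (a).

\textbf{Step 2 (Reduction to clusters).} Reveal in addition $\chi_{i,-1}$ and $\xi_{i,T+1}$, which can only increase the divergence. Recall that $J_{i,-1}=S_{i0}$. The data are then the $N$ triples $(\chi_{it},J_{it},\xi_{i,t+1})$, $-1\le t\le T$. They are i.i.d. given the model, and we index them by a single letter.

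The signals have the same law under both priors, so we condition on them. Join two observations when their signals are within $2/k$ in the maximum norm. By property (2), the connected components of this graph are independent under each of $\mathbb P_+$ and $\mathbb P_-$. The conditional divergence is therefore the sum of the divergences of the components.

\textbf{Step 3 (One cluster).} Consider a component of size $r$. Put $y_i=y_\omega(\chi_i)$ and $z_i=\tanh((\theta_\tau+y_i)/2)$, so that $|y_i|,|z_i|\le2\tau\le1/2$. Under $\mathbb P_\pm$, each of the $4^r$ outcomes has probability
\[
4^{-r}\,\E_\omega\prod_{i=1}^r\big(1\pm(2J_i-1)z_i\big)\big(1\pm\xi_iy_i\big)\ \ge\ 16^{-r}.
\]
Expand the product into $4^r$ monomials. Those of even degree are the same for both signs. Those of degree one have mean zero, by property (1) and \eqref{eq:thetatau}.

Hence the two laws coincide if $r=1$. For $r\ge2$, the probabilities of each outcome differ by at most $2(2\tau)^3=16\tau^3$. The divergence of the component is at most its chi-square divergence, which is at most $256\cdot64^r\tau^6$.

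\textbf{Step 4 (Counting clusters).} A component of size $r$ contains a spanning tree. There are $r^{r-2}$ trees on $r$ labeled points, and each is present with probability at most $(4/k)^{d(r-1)}$. The expected number of components of size $r$ is thus at most
\[
\binom Nr r^{r-2}(4/k)^{d(r-1)}\le(3N)^r(4/k)^{d(r-1)} .
\]
If $192N(4/k)^d\le1/2$, then
\[
\mathrm{KL}(\mathbb P_+,\mathbb P_-)\le256\,\tau^6\sum_{r\ge2}(192N)^r(4/k)^{d(r-1)}\le CN^2k^{-d}\tau^6. \qedhere
\]
\end{proof}

\subsection{Proofs of Theorems \ref{thm:minimax} and \ref{thm:smoothlower}}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
The upper bounds follow from Theorem \ref{thm:inference}(a). We prove a lower bound for each term separately, always with the first stage $p\equiv1/2$.

\textbf{Step 1 (The term $\epsilon^3$).} Let $\epsilon>0$. Use the investment problem with $d=1$ and $\tau=\tau_0\epsilon$. Every model in the support of either prior lies in $\mathcal M(p,\epsilon)$. Let $k\to\infty$ with $n$, $T$, and $\epsilon$ fixed. By Lemma \ref{lem:kl}, the divergence and the prior variances tend to zero, while both targets are separated by at least $c\epsilon^3$. Pinsker's inequality, Chebyshev's inequality, and the reduction above give $\mathcal R_\theta,\mathcal R_\delta\ge c\epsilon^3$.

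\textbf{Step 2 (The term $\beta^T$).} Let investment pay off after $T+1$ periods, with $S_t=(J_{t-1},\dots,J_{t-T-1})$. Let $(y_t)$ be i.i.d. fair signs and, independently, let $(\chi_t)$ be i.i.d. uniform on $\{1,\dots,k\}$. For a function $\omega:\{1,\dots,k\}\to\{-1,1\}^T$, set
\[
Z_t=\big(y_t,\ \xi_t,\ \chi_t,\ \omega(\chi_t)\odot(y_{t-1},\dots,y_{t-T})\big),\qquad \xi_t=\mp y_{t-T-1},
\]
where $\odot$ is the entrywise product. Given $\omega$, the state $Z_t$ determines $y_t,\dots,y_{t-T}$. So $(Z_t)$ is a stationary Markov chain whose kernel depends on $\omega$ and on the sign. Let
\[
u_\theta(X_t,j)=\theta(1+jy_t)+J_{t-T-1}\xi_t,\qquad \theta_0=\pm\beta^{T+1}.
\]
Payoffs are additive across choices, and choosing $J_t=1$ adds $\theta_0y_t+\beta^{T+1}\xi_{t+T+1}=0$. Thus $v_0=0$ and $p_0=1/2$. Here $\Xi(X_t)=y_t$, and we take $h(X_t)=y_t$. By \eqref{eq:dual}, $(1-\beta)\delta_0=\theta_0+G(0)$.

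Draw $\omega$ uniformly. With probability tending to one as $k\to\infty$, all observed $\chi_{it}$ are distinct. On that event, the last components of the $Z_{it}$ are independent uniform sign vectors, independent of all other data. Within the panel, $y_0,\dots,y_T$ and $\xi_0,\dots,\xi_T$ are independent fair signs, and the choices are independent fair coins. So on that event the data have the same law for both signs. The reduction gives $\mathcal R_\theta,\mathcal R_\delta\ge c\beta^T$.

\textbf{Step 3 (The term $n^{-1/2}$).} Let $S_t$ be constant, and let $Z_t\in\{0,1\}$ be constant over time with $\Pr(Z_0=1)=1/2\pm1/(8\sqrt n)$. Take $u_\theta(x,j)=\theta j+z$, $\theta_0=0$, and $h=1$. Then $(1-\beta)\delta_0=\Pr(Z_0=1)+G(0)$. Each agent reveals one Bernoulli draw, with chi-square divergence at most $4/(15n)$ between the two models. By Pinsker's inequality the two laws of the data are within $1/2$ in total variation. Hence $\mathcal R_\delta\ge cn^{-1/2}$.
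\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:smoothlower}]
Use the investment problem with $N=n(T+2)$ and
\[
k=\lceil N^{2/(6\sigma+d)}\rceil,\qquad \tau=c_0k^{-\sigma}.
\]
For a small constant $c_0$, Assumption \ref{ass:smooth} holds on the support of both priors. Since $6\sigma<d$, we have $Nk^{-d}\to0$. Lemma \ref{lem:kl}(b) then bounds the divergence by $Cc_0^6$, which is at most $1/2$ for small $c_0$.

The ratio of the prior variance of $\delta_0$ to the squared separation is at most $Ck^{-d}\tau^{-4}=Cc_0^{-4}k^{4\sigma-d}$, which tends to zero. The reduction gives a risk of at least $c\tau^3\ge c(nT)^{-6\sigma/(6\sigma+d)}$ for both targets.
\end{proof}

\subsection{Returns Observed Only After Investment}\label{app:exog}

Modify the problem of Appendix \ref{app:invest} by setting $\xi_{t+1}=0$ whenever $J_t=0$. Utilities are unchanged, and so is $v_0=\theta+y(\chi)$. Compare the model $(\theta,y)=(0,0)$ with the prior
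\[
\theta=\tau\tanh(\tau/2),\qquad y(\chi)=\tau\omega(\chi)-\theta,\qquad \tau=\epsilon/4,
\]
where $\omega$ takes independent fair signs on the $k^d$ cubes. All these models have $\|p_0-1/2\|_\infty\le\epsilon$. At each $\chi$,
\[
\E_\omega\Lambda(\theta+y)=\tfrac12,\qquad \E_\omega[y\,\Lambda(\theta+y)]=\tfrac12\{\tau\tanh(\tau/2)-\theta\}=0 .
\]
These two moments determine the law of $(J_t,\xi_{t+1})$ given $\chi_t$, and they agree with those of the model $(0,0)$. So the data, augmented as in Lemma \ref{lem:kl}, have the same law on the event that no two signals fall in the same cube. That event has probability tending to one as $k\to\infty$. The two values of $\theta$ differ by at least $c\epsilon^2$, and the reduction gives a risk of at least $c\epsilon^2$.

\end{document}
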